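# Sharp bounds on the number of scenarios for a robust bi-level programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saini, Kailey and Ahmad derived optimality conditions and a Mond-Weir dual for robust bi-level programs with a fully convex lower level. Their upper-level constraints are convex in the decision and concave in the uncertain parameter, and both results use one scenario per constraint. We determine how well $N$ optimally chosen scenarios per constraint approximate the robust optimal value. Let the leader have $n\ge2$ variables and let each uncertain parameter have dimension $d$. We assume a bounded upper-level feasible set, a Slater point and a Lipschitz reduced objective, with a fixed normalization. The worst-case error is then of exact order $N^{-2/(n-1)}$ if $n<2d+1$, of exact order $N^{-1/d}$ if $n>2d+1$, and of exact order $N^{-1/d}(\log N)^{-2}$ if $n=2d+1$. The extremal examples satisfy the robust constraint qualification at every feasible point. If concavity is replaced by Lipschitz continuity in the parameter, the logarithm disappears and the other two orders are unchanged.

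**Mathematics Subject Classification.** 90C17, 90C26, 90C34, 52A27.

**Keywords.** Robust counterpart, Bi-level programming, Scenario relaxation, Lower bound, Mond-Weir dual.

## Introduction

A robust bi-level program asks the leader to satisfy his or her constraints for every value of an uncertain parameter, while anticipating the reaction of a follower. There are usually infinitely many such values, called scenarios. Optimality conditions, dual problems and cutting-set algorithms [3, 9] retain only finitely many of them, so one would like to know what is lost.

Saini, Kailey and Ahmad [10] studied the model

$$\min_{x,y}\ F_U(x,y)\quad\text{s.t.}\quad G_i(x,\nu_i)\le0\ \ \forall\nu_i\in\Omega_i,\ i\in I,\qquad y\in\Upsilon(x),$$

where $\Upsilon$ is the solution map of a fully convex lower-level problem with objective $F_L$ and value function $\varphi$. Each $G_i$ is convex in $x$, concave in $\nu_i$ and possibly non-smooth. Concavity allows their necessary conditions [10, Theorem 3.1] to use one scenario per constraint. Their duality results [10, Theorems 4.1 and 4.2] go further: under generalized convexity assumptions, these scenarios certify the optimal value. One of the assumptions is quasiconvexity of $F_L-\varphi$, which does not follow from full convexity. We ask how many scenarios are needed without the generalized convexity assumptions.

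For single-level convex programs with a Slater point, the answer is known. If $x\in\mathbb R^n$, then $n$ scenarios give the exact value [12]. Under concave uncertainty one scenario per constraint does so [2, 7].

For non-convex programs there are several error estimates. Let $\Omega_i\subset\mathbb R^d$. Still [14] proved convergence rates for grids, of first order in the mesh size in general and of second order for smooth data and suitable grids. With $N$ points, these correspond to errors $N^{-1/d}$ and $N^{-2/d}$. Turan, Jäschke and Kannan [15] studied the best set of $N$ scenarios, as we do. For Lipschitz data and a Lipschitz perturbation function, their Proposition 7 gives the error $O(\min\{N^{-1/d},N^{-1/n}\})$. Dudley [5] and Bronshtein and Ivanov [4] showed that $N$ half-spaces approximate a convex body within $O(N^{-2/(n-1)})$. This order is attained by the ball, that is, by the constraint $\langle\nu,x\rangle\le1$ with $d=n$. These results do not determine the error for non-smooth convex-concave constraints with a parameter of low dimension.

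For $n\ge2$, under the boundedness, Slater and Lipschitz assumptions of Section 2, we prove that the worst-case error has exact order

$$e_N=\begin{cases}N^{-2/(n-1)},& n<2d+1,\\ N^{-1/d}(\log N)^{-2},& n=2d+1,\\ N^{-1/d},& n>2d+1.\end{cases}\tag{1}$$

The two pure powers are the rates suggested by grids and by Dudley's argument. The contributions here are the matching convex-concave examples in every dimension and the two-sided estimate for $n=2d+1$.

The proofs connect the problem with Sard's theorem. In the hardest examples, the worst-case scenario varies on a Cantor set like a $C^{1,1}$ map with zero derivative, and yet takes many distinct values. This idea comes from the examples of Whitney [16] and Kaufman [8]. The upper bound uses an estimate for critical values at the borderline of the theorems of Yomdin [17] and Bates [1]. We include its proof.

Section 1 collects the tools, and Section 2 defines the model and its scenario relaxations. Section 3 contains the examples and the lower bound, and Section 4 proves the upper bound. Conclusions and open questions follow in Sections 5 and 6.

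## 1. Preliminaries

Throughout, $n\ge2$, $m=n-1$, $d\ge1$, and logarithms have base 2. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\operatorname{vol}$ is Lebesgue measure. A *symmetric body* is a compact convex set $B=-B$ with nonempty interior. A set *pierces* a family of sets if it meets every member. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$, $d$ and the constant $L$ of Section 2.

We use the following classical results.

**Lemma 1.1.**

(a) (John; see [11].) Every symmetric body in $\mathbb R^d$ has an invertible linear image $B$ with $\mathbb B\subset B\subset\sqrt d\,\mathbb B$.

(b) (Minkowski; see [11].) If $M\subset\mathbb R^d$ is a convex body with centroid $b$, then $b+(M-M)/(d+1)\subset M$.

(c) (Whitney; see [13, Chapter VI, Theorem 4].) Let $E\subset\mathbb R^m$ be finite, and let $f:E\to\mathbb R^d$ satisfy $\|f(w)-f(w')\|_\infty\le|w-w'|^2$. Then $f$ has a $C^1$ extension to $\mathbb R^m$ whose derivative vanishes on $E$ and is $C$-Lipschitz.

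(d) (Sobolev; see [6].) If $m\ge2$ and $u:\mathbb R^m\to\mathbb R$ is Lipschitz with compact support, then $\|u\|_{L^{m/(m-1)}}\le C\int|\nabla u|$.

In (c), the size of $E$ plays no role. Indeed, the statement is invariant under subtracting a constant from $f$ and under the scaling $f\mapsto r^{-2}f(r\,\cdot)$.

**Lemma 1.2.** *Let $B\subset\mathbb R^d$ be a symmetric body.*

*(a) If $B'\supset B$ is a symmetric body and $\operatorname{vol}B'\le A\operatorname{vol}B$, then $B'\subset CA\,B$.*

*(b) Let $\rho,\tau\ge1$ and $a\in\mathbb R^d$. The family of all compact convex sets $M\subset a+\rho B$ with*

$$B\subset M-M,\qquad \operatorname{vol}(M-M)\ge\tau^d\operatorname{vol}B$$

*can be pierced by at most $C\rho^d/\tau$ points.*

*Proof.* We may assume that $\mathbb B\subset B\subset\sqrt d\,\mathbb B$.

(a) If $0\ne v\in B'$, then $B'$ contains the cone with apex $v$ and base $\mathbb B\cap v^\perp$. This cone has volume $c|v|$, so $|v|\le CA$.

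(b) The family is empty unless $\tau\le2\rho$. Let $M$ be a member with centroid $b$. The volume condition gives $p,p'\in M$ with $|p-p'|\ge\tau$. By Lemma 1.1(b) and convexity, $M$ contains every ball of radius $r=1/(2d+2)$ centred on the segment $[(b+p)/2,(b+p')/2]$.

Along this segment, some coordinate varies by at least $s=\tau/(2\sqrt d)$. Hence the segment meets a hyperplane on which one coordinate equals an integer multiple of $s$. At most $C\rho/\tau$ such hyperplanes meet $a+\rho B$. The intersection of each with $a+\rho B$ has an $r$-net of at most $C\rho^{d-1}$ points. The union of these nets meets $M$. □

## 2. Robust bi-level model and scenario relaxations

Let $I$ and $J$ be finite index sets. For $x\in\mathbb R^n$, let $\Upsilon(x)$ and $\varphi(x)$ be the solution set and the optimal value of

$$\min_y\ F_L(x,y)\quad\text{s.t.}\quad g_j(x,y)\le0,\ \ j\in J,$$

where $F_L$ and the $g_j$ are jointly convex. The robust counterpart is

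$$(\mathrm{RP})\qquad\begin{aligned}\min_{x,y}\ &F_U(x,y)\\ \text{s.t. }&G_i(x,\nu)\le0\quad\forall\nu\in\Omega_i,\ i\in I,\\ &y\in\Upsilon(x).\end{aligned}$$

Put

$$\Psi_i(x)=\max_{\nu\in\Omega_i}G_i(x,\nu),\qquad X=\{x:\Psi_i(x)\le0\ \forall i\},\qquad \Phi(x)=\inf_{y\in\Upsilon(x)}F_U(x,y).$$

We call $\Phi$ the *reduced objective*. The optimal value of (RP) is $\inf_X\Phi$.

**Definition 2.1.** For a family $T=(T_i)_{i\in I}$ of finite sets $T_i\subset\Omega_i$, let

$$X_T=\{x:G_i(x,\nu)\le0\ \ \forall\nu\in T_i,\ i\in I\}.$$

The *$N$-scenario gap* of (RP) is

$$\operatorname{gap}_N=\inf\Big\{\inf_X\Phi-\inf_{X_T}\Phi:\ \#T_i\le N\ \ \forall i\in I\Big\}.$$

The scenarios may thus be chosen with full knowledge of the problem. Fix $L\ge1$ and consider the following assumptions.

- **(A1)** Each $\Omega_i\subset\mathbb R^d$ is nonempty, convex and compact. Each $G_i:\mathbb R^n\times\Omega_i\to\mathbb R$ is convex in $x$ and continuous in $\nu$.
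- **(A2)** $X\subset\mathbb B$ and $\Psi_i(0)\le-1$ for all $i$. The functions $\Psi_i$ and $\Phi$ are finite and $L$-Lipschitz on $2\mathbb B$.
- **(A3)** $G_i(x,\cdot)$ is concave for all $x\in X$ and $i\in I$.
- **(A3′)** $\Omega_i\subset[0,1]^d$, and $G_i(x,\cdot)$ is $L$-Lipschitz for $\|\cdot\|_\infty$, for all $x\in X$ and $i\in I$.

Let $\mathcal P$ be the class of problems satisfying (A1), (A2) and (A3). Let $\mathcal P'$ be the class satisfying (A1), (A2) and (A3′).

Assumptions (A1) and (A3) are taken from [10], with finite-dimensional uncertainty. Suppose that $X$ is bounded, a Slater point exists and $\Phi$ is locally Lipschitz. Then (A2) holds for some $L$ after translation and scaling. The class $\mathcal P'$ serves to measure the effect of concavity, and its rate will be

$$e_N'=\min\{N^{-1/d},N^{-2/m}\}.$$

Write $\Gamma_i=\{x\in X:\Psi_i(x)=0\}$.

**Lemma 2.2.** *Assume (A1) and (A2), and let $0<\varepsilon\le1/2$. Suppose that for every $i$ and every $x\in\Gamma_i$, some $\nu\in T_i$ satisfies $G_i(x,\nu)\ge-\varepsilon$. Then $\inf_X\Phi-\inf_{X_T}\Phi\le2L\varepsilon$.*

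*Proof.* Let $z\in X_T\setminus X$. By continuity, $z=\lambda x$ with $\lambda>1$ and $x\in\Gamma_i$ for some $i$. For the corresponding $\nu\in T_i$,

$$-\varepsilon\le G_i(x,\nu)\le\lambda^{-1}G_i(z,\nu)+(1-\lambda^{-1})G_i(0,\nu)\le-(1-\lambda^{-1}).$$

Hence $\lambda\le(1-\varepsilon)^{-1}\le1+2\varepsilon$. It follows that $z\in2\mathbb B$ and $|z-x|\le2\varepsilon$, so $\Phi(z)\ge\Phi(x)-2L\varepsilon$. □

The next lemma uses Dudley's parametrization of a convex surface from outside [5].

**Lemma 2.3.** *Assume (A1) and (A2), and fix $i$. There are scenarios $\nu_x\in\Omega_i$, $x\in\Gamma_i$, and an injective map $w$ from $\Gamma_i$ to the boundary of $[-2,2]^n$ such that*

$$G_i(x,\nu_x)=0,\qquad -G_i(x,\nu_{x'})\le\tfrac L4|w(x)-w(x')|^2\qquad\forall x,x'\in\Gamma_i.$$

*Proof.* Choose $\nu_x$ with $G_i(x,\nu_x)=0$, and a subgradient $\xi_x$ of $G_i(\cdot,\nu_x)$ at $x$. Then $\xi_x\in\partial\Psi_i(x)$, so $|\xi_x|\le L$. Also $\xi_x\neq0$, since $\Psi_i(0)<0$. The vector $u_x=\xi_x/|\xi_x|$ is an outer normal to $X$ at $x$.

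Let $w(x)=x+t_xu_x$ be the point at which the normal ray leaves $[-2,2]^n$. Then $t_x\ge1$. The map is injective because $x$ is the projection of $w(x)$ onto $X$. Using $|a+b|^2\ge4\langle a,b\rangle$ and the normal inequalities, we get

$$|w(x)-w(x')|^2\ge4\langle x-x',\,t_xu_x-t_{x'}u_{x'}\rangle\ge4\langle u_{x'},x'-x\rangle.$$

Finally, $-G_i(x,\nu_{x'})\le\langle\xi_{x'},x'-x\rangle\le L\langle u_{x'},x'-x\rangle$. □

## 3. Lower bound

All our examples have the same robust feasible set, the same leader objective and the same follower. They differ only in how the unit ball is described by scenarios. We first show how to prescribe the worst-case scenario on a subset of the sphere.

**Lemma 3.1.** *Let $\Omega=[0,1]^d$, let $Z$ be a nonempty compact subset of the unit sphere of $\mathbb R^n$, and let $f:Z\to\Omega$. Let $h:[-1,1]^d\to[0,\frac12]$ be $\frac12$-Lipschitz for $\|\cdot\|_\infty$, and suppose that*

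$$h(f(z')-f(z))\le\tfrac18|z-z'|^2\qquad\forall z,z'\in Z.\tag{2}$$

*Define*

$$G(x,\nu)=\inf_\lambda\Big\{\Big|x-\sum_z\lambda_zz\Big|+\sum_z\lambda_z\big(1-h(\nu-f(z))\big)\Big\}-1,\tag{3}$$

*where $\lambda$ ranges over the finitely supported nonnegative functions on $Z$. Then:*

*(a) $G$ is convex and 1-Lipschitz in $x$, and $|x|$-Lipschitz in $\nu$ for $\|\cdot\|_\infty$. If $h$ is convex, then $G$ is concave in $\nu$.*

*(b) $\max_{\nu\in\Omega}G(x,\nu)=|x|-1$ for every $x$.*

*(c) If $z\in Z$ and $h(\nu-f(z))\ge\eta>0$, then $G(z/(1-\eta),\nu)\le0$.*

*Proof.* (a) The expression in braces is nonnegative, jointly convex in $(x,\lambda)$ and 1-Lipschitz in $x$. This gives the assertions about $x$. The choice $\lambda=0$ yields $G(x,\nu)\le|x|-1$. Since $h\le\frac12$, the infimum may therefore be restricted to $\sum_z\lambda_z\le2|x|$, which gives the Lipschitz bound in $\nu$. If $h$ is convex, (3) is an infimum of concave functions of $\nu$.

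(b) Write $x=|x|e$ with $|e|=1$, and let $z'$ be a point of $Z$ nearest to $e$. For every $z\in Z$ we have $|z-z'|\le2|z-e|$. Thus (2) gives

$$1-h(f(z')-f(z))\ge1-\tfrac12|z-e|^2=\langle e,z\rangle.$$

For $\nu=f(z')$, the expression in braces is consequently at least $\langle e,x\rangle=|x|$. The reverse inequality was noted in (a).

(c) Take $\lambda_z=(1-\eta)^{-1}$ and all other coefficients zero. □

To use the lemma with $h$ a multiple of a norm, we need a map with quadratic increments and a large image. For $K\in\{1,2,\dots\}\cup\{\infty\}$, put

$$A_K=\sum_{k=1}^K2^{(d-m/2)k},\qquad S_K=\frac1{8m\,2^mA_K^2}.$$

The value $K=\infty$ is allowed only if $m>2d$. Since $2^mA_K^2\ge4^d$, we have $S_K\le\frac12$.

**Lemma 3.2.** *There are a compact subset $Z$ of the unit sphere of $\mathbb R^n$ and a map $f:Z\to[0,1]^d$ such that*

$$S_K\|f(z)-f(z')\|_\infty\le\tfrac18|z-z'|^2\qquad\forall z,z'\in Z.$$

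*The image $f(Z)$ is the grid $2^{-mK}\{0,\dots,2^{mK}-1\}^d$ if $K$ is finite, and $[0,1]^d$ if $K=\infty$.*

*Proof.* All sums below run over indices at most $K$. Put

$$\gamma_k=\frac{2^{-mk/2}}{A_K},\qquad r_k=(2^d-1)\sum_{l>k}2^{d(l-k-1)}\gamma_l,\qquad s_k=r_k+\gamma_k.$$

Then $r_k\le2^{-dk}$ and $r_{k-1}-r_k=(2^d-1)s_k$. Also $r_K=0$ if $K$ is finite. Therefore

$$(2^d-1)\sum_{l>k}s_l=r_k.\tag{4}$$

Fix a bijection $\beta:\{0,\dots,2^d-1\}^m\to\{0,\dots,2^m-1\}^d$. For a sequence $a=(a_k)_{k=1}^K$ in the first of these sets, define

$$u(a)=\sum_ks_ka_k\in[0,1]^m,\qquad z(a)=\Big(\frac{u(a)}{\sqrt m},\sqrt{1-\frac{|u(a)|^2}m}\Big).$$

The set $Z$ of all points $z(a)$ is a compact subset of the sphere. If $a$ and $a'$ first differ at index $k$, then (4) gives $\|u(a)-u(a')\|_\infty\ge s_k-r_k=\gamma_k$. In particular $a\mapsto z(a)$ is injective, and we may set

$$f(z(a))=\sum_k2^{-mk}\beta(a_k).$$

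This map has the stated image. For $a,a'$ as above,

$$\|f(z(a))-f(z(a'))\|_\infty\le2^{-m(k-1)}=2^mA_K^2\gamma_k^2\le m2^mA_K^2|z(a)-z(a')|^2.\qquad\square$$

### 3.1. Application to the bi-level problem

**Example 3.3.** Let $G$ be given by Lemma 3.1. For $(x,y)\in\mathbb R^n\times\mathbb R$, consider

$$\min_{x,y}\ F_U(x,y)=-y\quad\text{s.t.}\quad G(x,\nu)\le0\ \ \forall\nu\in[0,1]^d,\quad y\in\Upsilon(x),$$

where $\Upsilon(x)$ is the solution set of

$$\min_y\ F_L(x,y)=y\quad\text{s.t.}\quad g(x,y)=\tfrac14|x|^2-y\le0.$$

Here $\varphi(x)=|x|^2/4$, $\Phi=-\varphi$, $\Psi(x)=|x|-1$ and $X=\mathbb B$. The optimal value is $-1/4$. The problem belongs to $\mathcal P'$ for every $L\ge1$, and also to $\mathcal P$ if $h$ is convex.

For convex $h$, the regularity hypotheses of [10, Theorem 3.1] hold at every point $(x,y)$ of the feasible set $H=\{(x,|x|^2/4):|x|\le1\}$.

- $F_U$ is linear, so its gradient forms a bounded upper semi-regular convexifactor.
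- $\Upsilon$ is single-valued and continuous, hence inner semicompact.
- The lower level is regular, since $\partial_yg=\{-1\}$.
- We have $\partial F_L-\partial\varphi\times\{0\}=\{-\nabla g\}$. The set $A$ of that theorem therefore consists of $\pm(x/2,-1)$, together with $(x,0)$ if $|x|=1$. It is finite, so it generates a closed cone.
- The polar of $A$ consists of the pairs $(l,\langle x,l\rangle/2)$, subject to $\langle x,l\rangle\le0$ if $|x|=1$. This is the tangent cone to $H$, so the extended non-smooth robust constraint qualification holds.

**Theorem 3.4 (Lower bound).** *Let $n\ge2$, $d\ge1$ and $N\ge2$.*

*(a) Some instance of Example 3.3 with convex $h$, and hence in $\mathcal P\cap\mathcal P'$, has $\operatorname{gap}_N\ge c\,e_N$. If $n>2d+1$, a single instance does this for all $N$.*

*(b) Some instance of Example 3.3, and hence in $\mathcal P'$, has $\operatorname{gap}_N\ge c\,e_N'$.*

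*Proof.* Let $T\subset[0,1]^d$ have at most $N$ points. Suppose that some $z\in Z$ satisfies $h(\nu-f(z))\ge\eta$ for all $\nu\in T$, where $0<\eta\le\frac12$. By Lemma 3.1(c), $z/(1-\eta)\in X_T$, so

$$\inf_X\Phi-\inf_{X_T}\Phi\ge\frac1{4(1-\eta)^2}-\frac14\ge\frac\eta2.\tag{5}$$

(a) Let $K$ be the least integer with $2^{mdK}>N$. Take $Z$ and $f$ from Lemma 3.2, and $h=S_K\|\cdot\|_\infty$. Each scenario is at $\|\cdot\|_\infty$-distance less than $2^{-mK}/2$ from at most one of the $2^{mdK}$ points of $f(Z)$. Hence (5) applies with $\eta=S_K2^{-mK}/2$, and

$$\operatorname{gap}_N\ge c\,2^{-mK}A_K^{-2}.$$

Now $A_K\le C2^{(d-m/2)K}$ if $m<2d$, $A_K=K$ if $m=2d$, and $A_K\le C$ if $m>2d$. Since $2^{mdK}\le2^{md}N$, we obtain the three cases of (1).

If $m>2d$, we may instead apply Lemma 3.2 with the index $\infty$ and take $h=S_\infty\|\cdot\|_\infty$. The image then contains every grid, so the same argument applies for every $N$.

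(b) By (a), only the case $m=2d$ remains. Choose $N+1$ points $z$ on the sphere with mutual distances at least $\kappa N^{-1/m}$. Assign to them points $f(z)\in[0,1]^d$ with mutual $\|\cdot\|_\infty$-distances at least $\kappa N^{-1/d}$. This is possible with $\kappa=\kappa(d)\in(0,1]$. Put

$$\eta=\kappa^2N^{-1/d}/8,\qquad h=\min\{\tfrac12\|\cdot\|_\infty,\ \eta\}.$$

Then (2) holds. Some $f(z)$ is at distance at least $\kappa N^{-1/d}/2$ from all points of $T$, so (5) applies with this $\eta$. □

**Remark 3.5.** The proof of weak duality in [10, Theorem 4.1] uses the upper-level constraints only at the scenarios of the dual point. A bound obtained from it is therefore valid for a relaxation with one scenario per constraint. Thus the hypotheses of the two duality theorems together force $\operatorname{gap}_1=0$.

In Example 3.3, the functions $F_U$, $G(\cdot,\nu)$ and $g$ are convex. The only missing generalized convexity hypothesis is the $\partial^*$-quasiconvexity of $F_L-\varphi=y-|x|^2/4$. Once it is removed, every lower bound that is valid for an $N$-scenario relaxation can miss the optimal value by $c\,e_N$.

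## 4. Upper bound

We now show that the examples are the worst possible, up to constants. The main case is $m=2d$. The first lemma shows that the loss of the factor $A_K^2=K^2$ in Lemma 3.2 is unavoidable.

**Lemma 4.1.** *Let $m=2d$, let $t\ge1$ be an integer, and let $B\subset\mathbb R^d$ be a symmetric body. Suppose that $E\subset[0,2^t]^m$ and $f:E\to\mathbb R^d$ satisfy*

$$f(w)-f(w')\in(1+|w-w'|)^2B\qquad\forall w,w'\in E.$$

*Then $f(E)$ is covered by at most $C2^{mt}t^{-m}$ translates of $4dB$.*

*Proof.* By Lemma 1.1(a), we may assume that $B\subset[-1,1]^d\subset dB$. It suffices to bound the size of a finite subset of $E$ whose values are mutually at least 4 apart in $\|\cdot\|_\infty$. Distinct points of such a subset satisfy $|w-w'|\ge1$. Passing to this subset and dividing $f$ by 4, we may assume that $E$ is finite and nonempty, with

$$1\le\|f(w)-f(w')\|_\infty\le|w-w'|^2\qquad(w\ne w').\tag{6}$$

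Extend $f$ by Lemma 1.1(c), and put $\delta(x)=\operatorname{dist}(x,E)$. Then $\|Df(x)\|\le C\delta(x)$ on $\mathbb R^m$.

For $k\ge0$, a *cube of level $k$* is a set $R=4^k(p+[0,1)^d)$ with $p\in\mathbb Z^d$. For such a cube define

$$\mu_R=\#\{w\in E:f(w)\in R\},$$

$$\psi_R(x)=4^{-k}\big(\operatorname{dist}_\infty(f(x),R)+\delta(x)^2\big),\qquad V_R=\operatorname{vol}\{\psi_R<1\}.$$

By (6), $\mu_R\le4^{dk}=2^{mk}$. The function $\psi_R$ is locally Lipschitz, has bounded sublevel sets, and satisfies $|\nabla\psi_R|\le C4^{-k}\delta$ almost everywhere. Apply Lemma 1.1(d) to $\min\{1,(2-\psi_R)_+\}$ and multiply by $\mu_R^{1/m}\le2^k$. This gives

$$\mu_R^{1/m}V_R^{1-1/m}\le C\int_{\{\psi_R<2\}}2^{-k}\delta(x)\,dx.\tag{7}$$

Fix $R$ of level $k\ge1$. If $R'\subset R$ has level $l<k$, then $\psi_R\le\psi_{R'}/4$, so $\{\psi_{R'}<2\}\subset\{\psi_R<1\}$. A given point $x$ belongs to at most $5^d$ of the sets $\{\psi_{R'}<2\}$ of level $l$. It belongs to none unless $2^{-l}\delta(x)<\sqrt2$, and the sum of $2^{-l}\delta(x)$ over such $l$ is at most $2\sqrt2$. Summing (7) over the proper subcubes of $R$, we obtain

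$$\sum_{l=0}^{k-1}\ \sum_{R'\subset R\text{ of level }l}\mu_{R'}^{1/m}V_{R'}^{1-1/m}\le C_1V_R,\tag{8}$$

with $C_1$ depending only on $d$.

We claim that, for a sufficiently small $\theta=\theta(d)>0$, every cube $R$ of level $k$ satisfies

$$V_R\ge\theta^m(k+1)^m\mu_R.\tag{9}$$

Let $k=0$. Then $\mu_R\le1$. If $f(w)\in R$ with $w\in E$, then $\psi_R(x)\le C|x-w|^2$, so $V_R\ge c$. This proves (9) at level zero. If (9) holds at all levels below $k\ge1$, then (8) gives

$$C_1V_R\ge\theta^{m-1}\mu_R\sum_{l=0}^{k-1}(l+1)^{m-1}\ge\frac{\theta^{m-1}(k+1)^m\mu_R}{m2^m}.$$

The induction closes if $\theta\le(C_1m2^m)^{-1}$.

Finally, sum (9) over all cubes of level $t$:

$$\theta^m(t+1)^m\,\#E\le\sum_RV_R\le5^d\operatorname{vol}\{\delta<2^t\}\le5^d3^m2^{mt}.\qquad\square$$

Under (A3), the nearly worst scenarios at a boundary point of $X$ form a convex set. We must pierce all these sets. Their sizes and shapes vary with the point, whereas Lemma 4.1 concerns one fixed body. The next proof finds, for each point, a long range of scales over which one body suffices.

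**Proposition 4.2.** *Let $K\ge0$ be an integer and $\emptyset\ne W\subset[0,2^K)^m$. For each $w\in W$, let $M_w\subset\mathbb R^d$ be compact and convex, and let $\nu_w\in M_w$. Suppose that*

$$\nu_w+s^{-2}(\nu_{w'}-\nu_w)\in M_w\quad\text{whenever } w,w'\in W,\ s\ge\max\{1,\|w-w'\|_\infty\}.\tag{10}$$

*Then the sets $M_w$ can be pierced by at most $C4^{dK}$ points. If $m=2d$, at most $C4^{dK}(K+1)^{-m}$ points suffice.*

*Proof. Step 1: the first estimate.* Let $D$ be the closed convex hull of the points $\nu_w$. Replacing $M_w$ by $M_w\cap D$ preserves (10), so we assume that $M_w\subset D$. Put $P_*=[0,2^K)^m$. For a half-open dyadic cube $P\subset P_*$ meeting $W$, define

$$\Delta_w=M_w-M_w,\qquad B_P=\bigcap_{w\in P\cap W}\Delta_w.$$

Suppose that $s\ge1$ and that $w',w''\in W$ are within $\|\cdot\|_\infty$-distance $s$ of every point of $P$. Subtracting two instances of (10) gives

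$$\nu_{w'}-\nu_{w''}\in s^2B_P.\tag{11}$$

In particular, $D-D\subset4^KB_{P_*}$.

Let $d'=\dim D$. If $d'=0$, one point suffices. Otherwise apply Lemma 1.2(b) in the affine hull of $D$, with $B=B_{P_*}$, $\rho=4^K$ and $\tau=1$. It gives a piercing set of at most $C4^{d'K}$ points. This proves the first assertion, and also the second when $d'<d$.

From now on $m=2d$ and $d'=d$, so every $B_P$ is a symmetric body. Put $j_*=\lceil m\log(K+1)\rceil$. The first assertion covers bounded values of $K$, so we may assume that

$$K\ge\max\{4j_*(j_*+1),\ dj_*,\ 1\}.\tag{12}$$

*Step 2: large sets.* For $0\le k\le K$, let $P_k(w)$ be the dyadic cube of side $2^k$ containing $w$. Define

$$j_k(w)=\Big\lfloor\frac1d\log\frac{\operatorname{vol}\Delta_w}{\operatorname{vol}B_{P_k(w)}}\Big\rfloor.$$

This is a nonnegative integer, nondecreasing in $k$. By Lemma 1.2(b) with $B=B_{P_*}$, $\rho=4^K$ and $\tau=2^{j_*}$, all sets $M_w$ with $j_K(w)\ge j_*$ are pierced by $C4^{dK}(K+1)^{-m}$ points.

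*Step 3: choice of scales.* Consider a remaining point $w$. There are at least $K/2$ integers $k$ in $[K/2,K]$, and $\sum_{j\ge0}1/((j+1)(j+2))=1$. Hence, for some $j<j_*$, the equality $j_k(w)=j$ holds for at least $K/(2(j+1)(j+2))$ of these integers. By monotonicity they are consecutive. Put

$$t_j=\Big\lfloor\frac K{4(j+1)(j+2)}\Big\rfloor.$$

By (12), $t_j\ge1$ and $t_j\ge K/(8(j+2)^2)$. Among any $2t_j$ consecutive integers there are two consecutive multiples of $t_j$. So there is a multiple $k$ of $t_j$ with

$$K/2\le k\le K-t_j,\qquad j_k(w)=j_{k+t_j}(w)=j.\tag{13}$$

*Step 4: piercing one group.* Fix such $j$ and $k$, write $t=t_j$, and fix a dyadic cube $P$ of side $2^{k+t}$ meeting $W$. Let $B=B_P$, and let $E$ be the set of $w\in P\cap W$ that satisfy (13). For $w\in E$ we have $B\subset B_{P_k(w)}\subset\Delta_w$. Moreover, (12) and (13) give

$$\operatorname{vol}B_{P_k(w)}\le2^d\operatorname{vol}B,\qquad 2^{dj}\le\frac{\operatorname{vol}\Delta_w}{\operatorname{vol}B}\le2^{dj_*}\le4^k.$$

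By Lemma 1.2(a),

$$B_{P_k(w)}\subset CB,\qquad M_w\subset\nu_w+\Delta_w\subset\nu_w+C4^kB.\tag{14}$$

For $w,w'\in E$, apply (11) to the cube $P_k(w)$ with $s=2^k+|w-w'|$. Together with (14), this gives

$$\nu_w-\nu_{w'}\in(1+2^{-k}|w-w'|)^2\,C4^kB.$$

Lemma 4.1 now applies to a translate of $2^{-k}E$ and the body $C4^kB$. Using (14) again and enlarging $C$, we find at most $C2^{mt}t^{-m}$ translates of $C4^kB$ such that each $M_w$, $w\in E$, lies in one of them.

In each translate, apply Lemma 1.2(b) with $\rho=C4^k$ and $\tau=2^j$. Since $4^d=2^m$, the sets $M_w$, $w\in E$, are pierced by at most

$$C\,2^{m(k+t)}\,2^{-j}\,t^{-m}$$

points.

*Step 5: summation.* There are at most $2^{m(K-k-t)}$ cubes $P$, and at most $K/t_j$ values of $k$ for each $j$. The total number of points used in Step 4 is therefore at most

$$C2^{mK}K\sum_{j<j_*}2^{-j}t_j^{-m-1}\le C2^{mK}K^{-m}\sum_{j\ge0}2^{-j}(j+2)^{2m+2}.$$

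The last series converges. Adding the points of Step 2 completes the proof. □

**Theorem 4.3 (Upper bound).** *Let $n\ge2$, $d\ge1$ and $L\ge1$. There are constants $C$ and $N_0$, depending only on $n,d,L$, such that for all $N\ge N_0$:*

*(a) every problem in $\mathcal P$ has $\operatorname{gap}_N\le Ce_N$;*

*(b) every problem in $\mathcal P'$ has $\operatorname{gap}_N\le Ce_N'$.*

*Proof.* Let $K$ be an integer with $\varepsilon:=7mL4^{-K}\le\frac12$. Fix $i$ and one of the $2n$ facets of $[-2,2]^n$. Map this facet into $[0,2^K)^m$ by dropping the constant coordinate, translating, and scaling by $2^K/5$. Let $W$ be the image of those points $w(x)$ of Lemma 2.3 that lie in the facet. Facets with $W=\emptyset$ are ignored.

If $w\in W$ corresponds to $x\in\Gamma_i$, put

$$\nu_w=\nu_x,\qquad h_w=-G_i(x,\cdot),\qquad M_w=\{\nu\in\Omega_i:h_w(\nu)\le\varepsilon\}.$$

Lemma 2.3 gives

$$h_w(\nu_w)=0,\qquad h_w(\nu_{w'})\le\varepsilon\|w-w'\|_\infty^2.\tag{15}$$

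If each $T_i$ pierces the sets $M_w$ for all $2n$ facets, then Lemma 2.2 bounds the error by $2L\varepsilon\le C4^{-K}$.

First choose one point $w'$ of $W$ in each unit dyadic cube that meets $W$. By (15), the corresponding points $\nu_{w'}$ pierce all the $M_w$. Thus $2n\,2^{mK}$ scenarios per constraint suffice. Taking the largest $K$ with $2n\,2^{mK}\le N$ gives $\operatorname{gap}_N\le CN^{-2/m}$ in both classes.

(a) Under (A3), $h_w$ is convex. Hence $M_w$ is compact and convex, and (15) implies (10). We may apply Proposition 4.2 and discard any piercing points outside $\Omega_i$. Its first assertion gives the error $C4^{-K}$ with $C4^{dK}$ scenarios, so $\operatorname{gap}_N\le CN^{-1/d}$.

If $m=2d$, its second assertion shows that $C_22^{mK}(K+1)^{-m}$ scenarios suffice, for some $C_2=C_2(d)$. Put $\kappa=(mC_2^{1/m})^{-1}$, and take the largest $K$ with $2^K\le\kappa N^{1/m}\log N$. For large $N$ we have $K+1\ge(\log N)/m$, so at most $N$ scenarios are used. The error is at most

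$$C4^{-K}\le CN^{-1/d}(\log N)^{-2}.$$

(b) Divide $[0,1]^d$ into $\lfloor N^{1/d}\rfloor^d$ equal cubes, and choose a point of $\Omega_i$ in each cube that meets it. By (A3′), Lemma 2.2 applies with $\varepsilon=L/\lfloor N^{1/d}\rfloor$ for large $N$. This gives the remaining bound $CN^{-1/d}$. □

Theorems 3.4 and 4.3 together give the main result.

**Corollary 4.4 (Exact orders).** *For $n\ge2$, $d\ge1$, $L\ge1$ and $N\ge N_0(n,d,L)$,*

$$c\,e_N\le\sup_{\mathcal P}\operatorname{gap}_N\le Ce_N,\qquad c\,e_N'\le\sup_{\mathcal P'}\operatorname{gap}_N\le Ce_N'.$$

*The first pair of inequalities also holds for the class $\mathcal P\cap\mathcal P'$.*

## 5. Results and conclusion

We have determined how far the one-scenario results of [10] extend to the robust optimal value. Under (A1)–(A3), the worst-case number of scenarios per constraint needed for accuracy $\varepsilon$ is of order

$$\varepsilon^{-(n-1)/2}\ \ (n<2d+1),\qquad \frac{\varepsilon^{-d}}{\log^{2d}(1/\varepsilon)}\ \ (n=2d+1),\qquad \varepsilon^{-d}\ \ (n>2d+1).$$

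The lower bounds hold with a linear leader objective, a scalar fully convex follower, and the robust constraint qualification at every feasible point. They do not depend on how the scenarios are selected. They therefore also bound the number of iterations of any method that adds one scenario per iteration and uses the value of the relaxation as its lower bound.

Concavity in the uncertain parameter reduces the necessary conditions to one scenario per constraint, but it does much less for the optimal value. For Lipschitz data it improves the worst-case order only when $n=2d+1$, and then by exactly the factor $(\log N)^2$. With a scalar parameter, the errors are of order $N^{-2}$ for two leader variables, $N^{-1}(\log N)^{-2}$ for three, and $N^{-1}$ for four or more.

## 6. Future directions

For $n\le2d+1$ our examples depend on $N$, and it would be useful to describe the rates that one fixed problem can have. The upper bound in the critical dimension is an existence result. We do not know whether a cutting-set method with a worst-case oracle attains the logarithmic gain. The dependence of the constants on $n$ and $d$ also remains to be determined.
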